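# A SHORT PROOF OF EXACTNESS FOR CONTINUOUS REFORMULATIONS OF THE EUCLIDEAN TRAVELLING SALESPERSON PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen and Kärkkäinen showed that, for distinct cities and a small enough penalty parameter, the shortest Euclidean tours are exactly the minimisers of a multi-objective clustering function penalised by path length. We deduce this from two elementary inequalities. The argument also gives an explicit penalty threshold that depends on the dimension only. We include a short proof of their corresponding theorem for the multisource Weber function.

**Mathematics Subject Classification.** 90C26, 90C27.

**Keywords and phrases.** Euclidean TSP, exact penalty, clustering, energy distance.

## 1. Introduction

The Euclidean travelling salesperson problem (TSP) asks for a shortest closed tour through $n$ distinct cities in $\mathbb R^m$. Valkonen and Kärkkäinen [12] turned it into an unconstrained continuous problem, in which $n$ free points minimise a clustering objective plus $\lambda$ times the length of the closed path through them. Their first reformulation uses the multisource Weber function. The second, on which their algorithm is built, uses a multi-objective clustering function. Our main concern is their Theorem 3.1, which says that the second reformulation is exact for all $\lambda>0$ below some threshold.

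The only proof of this theorem that we know is the original one. It obtains local growth estimates from subdifferentials, treats the real line separately, and passes to higher dimensions by a strict version of a reduction theorem of Levi. It then appeals to level-boundedness and to a convergence theorem for parametric minimisation. The resulting threshold depends on the cities and is not estimated.

We replace these steps with two inequalities that hold everywhere. First, a closed path can be turned into a tour at an extra cost of at most twice the Weber function (Lemma 2.1). Second, the multi-objective function exceeds its minimum by at least a constant times the Weber function (Lemma 3.2). Adding the two proves the theorem. The threshold so obtained depends on $m$ alone; in the plane it can be taken larger than $1/20$.

The techniques have well-known sources. The first inequality is the usual doubling and shortcutting argument for the metric TSP, as in [8], and is a global form of the point-moving argument in [12], Theorem 2.5. For the second, we note that the multi-objective function is, up to normalisation and an additive constant, the energy distance of statistics [11]. Its unpenalised minimisers are therefore classical, by results going back to Schoenberg [9]. We write distance as an integral over scales of overlaps of bump functions, in the manner of Fefferman and de la Llave [4]; see also [6]. Lower bounds on the same quadratic form through the separation of the points are due to Alexander [1] and Ball [2]. Truncation at nearest-neighbour distances is a standard device for Coulomb and Riesz energies [7,10], and bump functions are used in [3] to bound the energy distance from below. Our contribution is to use these ideas to compare the two clustering objectives, and to observe that this comparison gives exactness at once.

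Section 2 treats the first reformulation and Section 3 the second. The proof of the main theorem needs nothing from Section 2 beyond the notation, observation (2.1) and Lemma 2.1. We conclude in Section 4, and estimate the threshold in Appendix A.

## 2. First reformulation

Throughout, $\bar a\triangleq(a_1,\dots,a_n)$ is a list of $n\ge2$ distinct cities in $\mathbb R^m$. For a permutation $\sigma$ we write $\bar a_\sigma\triangleq(a_{\sigma1},\dots,a_{\sigma n})$. Given $\bar p=(p_1,\dots,p_n)\in\mathbb R^{mn}$, with $p_{n+1}\triangleq p_1$, let

$$
f_{\rm TSP}(\bar p)\triangleq\sum_{i=1}^n\|p_i-p_{i+1}\|,\qquad
d_k\triangleq\min_j\|a_k-p_j\|,\qquad
f_{\rm KM}(\bar p)\triangleq\sum_{k=1}^n d_k .
$$

The *optimal tours* are those $\bar a_\sigma$ that attain $L\triangleq\min_\sigma f_{\rm TSP}(\bar a_\sigma)$. The function $f_{\rm KM}$ is the multisource Weber function. It vanishes precisely when all $n$ cities occur among the $n$ points $p_j$. Thus

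$$
f_{\rm KM}(\bar p)=0\iff \bar p=\bar a_\sigma\ \text{ for some }\sigma. \tag{2.1}
$$

**Lemma 2.1.** *Let $\bar p\in\mathbb R^{mn}$. For each $k$, choose $j(k)$ with $\|a_k-p_{j(k)}\|=d_k$, and let $\sigma$ satisfy $j(\sigma1)\le\dots\le j(\sigma n)$. Then*

$$
L\le f_{\rm TSP}(\bar a_\sigma)\le f_{\rm TSP}(\bar p)+2f_{\rm KM}(\bar p).
$$

*Proof.* Walk along $p_1,\dots,p_n,p_1$. At each $p_j$, make a return trip to every city $a_k$ with $j(k)=j$, in the order given by $\sigma$. This closed polygon, which we call $W$, has length $f_{\rm TSP}(\bar p)+2f_{\rm KM}(\bar p)$. It visits $a_{\sigma1},\dots,a_{\sigma n}$ in turn, so the triangle inequality gives the claim. $\square$

The first reformulation is the problem

$$
\min_{\bar p}\ f_{\rm KM}(\bar p)+\lambda f_{\rm TSP}(\bar p). \tag{2.2}
$$

For the endpoint $\lambda=1/2$ we need a variant of the familiar fact that shortest tours do not double back; cf. [12], Lemma 2.4. We discard edges of length zero from all polygons. A polygon has a *degenerate angle* at a vertex if it reverses its direction there.

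**Lemma 2.2.** *If the cities are non-collinear, then a closed polygon of length $L$ passing through all of them has no degenerate angle.*

*Proof.* Delete the vertices at which the direction does not change. By non-collinearity, at least three edges remain. Suppose $w,u,y,v$ are consecutive vertices, with a degenerate angle at $y$. Reversing the orientation and relabelling if necessary, we may assume $u\in[y,v]$.

Choose $x\in[w,u)$ such that the open segment $(x,u)$ contains no city, and replace $x\to u\to y$ by $x\to y$. This strictly shortens the polygon, because the direction changes at $u$. No city is lost, because $[u,y]\subset[y,v]$. Listing the cities in order of first visit now gives a tour shorter than $L$, a contradiction. $\square$

The next result is [12], Theorem 2.5, where non-collinearity is a standing assumption.

**Theorem 2.3.** *Let the cities be distinct.*

(i) *For $\lambda\in(0,1/2)$, the global minimisers of (2.2) are exactly the optimal tours. If the cities are non-collinear, this is also true for $\lambda=1/2$.*

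(ii) *Each $\bar a_\sigma$ is a local minimiser of (2.2) for $\lambda\in[0,1/2]$, and a strict one for $\lambda\in[0,1/2)$.*

*Proof.* (i) By Lemma 2.1,

$$
f_{\rm KM}(\bar p)+\lambda f_{\rm TSP}(\bar p)\ge\lambda L+(1-2\lambda)f_{\rm KM}(\bar p).
$$

The value at $\bar a_\sigma$ is $\lambda f_{\rm TSP}(\bar a_\sigma)$. Hence the minimum is $\lambda L$, and by (2.1) it suffices to show that $f_{\rm KM}$ vanishes at every minimiser. For $\lambda<1/2$ this is immediate. For $\lambda=1/2$, the polygon $W$ of a minimiser has length $L$. Any $d_k>0$ would give it a degenerate angle at $a_k$, which Lemma 2.2 excludes.

(ii) For $\bar p$ close to $\bar a_\sigma$, the point nearest to $a_{\sigma i}$ is $p_i$. Lemma 2.1 then applies with this $\sigma$, and yields

$$
f_{\rm KM}(\bar p)+\lambda f_{\rm TSP}(\bar p)\ge\lambda f_{\rm TSP}(\bar a_\sigma)+(1-2\lambda)\sum_{i=1}^n\|p_i-a_{\sigma i}\|. \qquad\square
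$$

## 3. Second reformulation

Define

$$
\nu(\bar p)\triangleq\frac12\sum_{i,j=1}^n\|p_i-p_j\|,\qquad
f_{\rm MO}(\bar p)\triangleq\sum_{k,j=1}^n\|a_k-p_j\|-\nu(\bar p),
$$

and note that $f_{\rm MO}(\bar a_\sigma)=\nu(\bar a)$ for every $\sigma$. The second reformulation is

$$
\min_{\bar p}\ f_{\rm MO}(\bar p)+\lambda f_{\rm TSP}(\bar p). \tag{3.1}
$$

The following is [12], Theorem 3.1, with the addition that the threshold is independent of the cities and of their number.

**Theorem 3.1.** *Let $a_1,\dots,a_n\in\mathbb R^m$ be distinct.*

(i) *A point $\bar p$ minimises $f_{\rm MO}$ globally if and only if $\bar p=\bar a_\sigma$ for some permutation $\sigma$.*

(ii) *There is a $\hat\lambda>0$, depending only on $m$, such that for every $\lambda\in(0,\hat\lambda)$ the global minimisers of (3.1) are exactly the optimal tours.*

The proof rests on the following comparison of the two clustering objectives.

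**Lemma 3.2.** *There is a $C>0$, depending only on $m$, such that*

$$
2C\,\bigl(f_{\rm MO}(\bar p)-\nu(\bar a)\bigr)\ge f_{\rm KM}(\bar p)\qquad\text{for all }\bar p\in\mathbb R^{mn}.
$$

*Proof.* Fix a radial Lipschitz function $\psi\ge0$ on $\mathbb R^m$ that vanishes for $\|z\|\ge1/2$ and has $\int\psi^2=1$. For $x\in\mathbb R^m$ and $t>0$, the bump

$$
\psi_{x,t}(z)\triangleq t^{-m/2}\,\psi\bigl((z-x)/t\bigr)
$$

is a unit vector of $L^2(\mathbb R^m)$. With $e$ any unit vector of $\mathbb R^m$, a change of variables gives

$$
1-\langle\psi_{x,t},\psi_{y,t}\rangle=g\bigl(\|x-y\|/t\bigr),\qquad
g(r)\triangleq\frac12\int\bigl(\psi(z)-\psi(z-re)\bigr)^2\,dz .
$$

Here $g(r)=1$ for $r\ge1$, and $g(r)=O(r^2)$ since $\psi$ is Lipschitz with bounded support. So $C\triangleq\int_0^\infty g(1/t)\,dt$ is positive and finite, and rescaling $t$ shows that

$$
C\|x-y\|=\int_0^\infty\bigl(1-\langle\psi_{x,t},\psi_{y,t}\rangle\bigr)\,dt. \tag{3.2}
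$$

Put $u_t\triangleq\sum_k\psi_{a_k,t}$ and $v_t\triangleq\sum_j\psi_{p_j,t}$. Substitute (3.2) for each distance in $2(f_{\rm MO}(\bar p)-\nu(\bar a))$. The constant terms of the integrands add up to $2n^2-n^2-n^2=0$, and what remains is a square:

$$
2C\,\bigl(f_{\rm MO}(\bar p)-\nu(\bar a)\bigr)=\int_0^\infty\|u_t-v_t\|_{L^2}^2\,dt. \tag{3.3}
$$

Now, pointwise on $\mathbb R^m$,

$$
(u_t-v_t)^2\ge\sum_{k:\,d_k>t}\psi_{a_k,t}^2 .
$$

Indeed, if the right-hand side is non-zero at $z$, then $z$ is within $t/2$ of a city with $d_k>t$. It is then farther than $t/2$ from every $p_j$, so $v_t(z)=0$, and the inequality follows because the bumps are non-negative. Consequently, (3.3) is at least

$$
\int_0^\infty\#\{k: d_k>t\}\,dt=\sum_{k=1}^n d_k=f_{\rm KM}(\bar p). \qquad\square
$$

*Proof of Theorem 3.1.* Set $\hat\lambda\triangleq1/(4C)$ and let $\lambda\in[0,\hat\lambda)$. Lemmas 3.2 and 2.1 give, for every $\bar p$,

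$$
f_{\rm MO}(\bar p)+\lambda f_{\rm TSP}(\bar p)\ \ge\ \nu(\bar a)+\lambda L+2(\hat\lambda-\lambda)f_{\rm KM}(\bar p).
$$

An optimal tour has value $\nu(\bar a)+\lambda L$, so this is the minimum. Every minimiser therefore has $f_{\rm KM}(\bar p)=0$, and by (2.1) is some $\bar a_\sigma$. The value at $\bar a_\sigma$ is $\nu(\bar a)+\lambda f_{\rm TSP}(\bar a_\sigma)$. For $\lambda=0$ this equals the minimum for all $\sigma$, which proves (i). For $\lambda>0$ it does so exactly for the optimal tours, which proves (ii). $\square$

Corollary 3.4 of [12] shows that at least one of two tasks is NP-hard: computing the threshold, or solving (3.1) below it. With a uniform threshold, the rounding argument used there shows that the second task is hard. We use the known result that finding a shortest tour through integer points of the plane, in the undiscretised Euclidean metric, is NP-hard [5].

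**Corollary 3.3.** *Let $m=2$ and $\lambda=1/20$. Given distinct cities with integer coordinates, it is NP-hard to find a point within distance $1/3$ of a global minimiser of (3.1).*

*Proof.* By Lemma A.1 we may take $\hat\lambda>1/20$. Rounding the coordinates of such a point to the nearest integers then recovers an optimal tour. $\square$

**Remark 3.4.** Take two cities at distance one, and place both $p_1$ and $p_2$ at their midpoint. The objective of (3.1) equals $2$ there, and $1+2\lambda$ at either tour. Hence no threshold valid for all instances can exceed $1/2$. The same point minimises (2.2) for $\lambda=1/2$, so non-collinearity cannot be dropped from the endpoint case of Theorem 2.3(i).

## 4. Conclusions

Below their thresholds, both reformulations are exact for the same reason. Leaving the cities saves at most $2f_{\rm KM}$ in path length, while it raises the clustering objective by at least a fixed multiple of $f_{\rm KM}$. For the second reformulation, the best threshold valid for all instances in $\mathbb R^m$ lies between the bound of Lemma A.1 and $1/2$. We have not determined it, nor have we revisited the sensitivity analysis of [12] for parameters above the threshold.

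## Appendix A: An explicit threshold

The estimate below is not needed for Theorem 3.1.

**Lemma A.1.** *The function $\psi$ in the proof of Lemma 3.2 can be chosen so that*

$$
\hat\lambda=\frac1{4C}\ \ge\ \frac18\sqrt{\frac{m}{(m+1)(m+2)}} .
$$

*For $m=2$ the right-hand side is $1/\sqrt{384}>1/20$.*

*Proof.* Take $\psi(z)=c\max\{1-2\|z\|,0\}$. Let $V$ be the volume of the ball of radius $1/2$, and put $\beta\triangleq\sqrt{(m+1)(m+2)/m}$. The constant $c>0$ is determined by

$$
1=\int\psi^2=c^2Vm\int_0^1(1-s)^2s^{m-1}\,ds=\frac{2c^2V}{(m+1)(m+2)} .
$$

Since $\|\nabla\psi\|=2c$ almost everywhere in that ball, symmetry gives $\int(\partial_e\psi)^2=4c^2V/m=2\beta^2$. Writing $\psi(z)-\psi(z-re)=\int_0^r\partial_e\psi(z-se)\,ds$ and applying the Cauchy–Schwarz inequality, we get $g(r)\le\beta^2r^2$. Also $g\le1$, because $\psi\ge0$. Therefore

$$
C\le\int_0^\infty\min\{1,\beta^2/t^2\}\,dt=2\beta. \qquad\square
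$$
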